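# On the Critical Density of Iterative Magnitude Pruning in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Wang (2023) showed that random pruning preserves the neural tangent kernel (NTK) of a wide ReLU network, and proposed it as a baseline for more elaborate pruning methods. We prove that in the same regime iterative magnitude pruning (IMP) falls below this baseline at a sharp critical density $\alpha_c$. The density is explicit, always lies between $0.126$ and $0.453$, and is the same for weight rewinding and for fine-tuning. Above $\alpha_c$, gradual IMP is stable, and with rewinding it recovers the kernel predictor of the dense network. Below $\alpha_c$, the pruned network still fits the training set, but its prediction at almost every test input is asymptotically centered Gaussian noise, exponentially large in the number of rounds. Its expected test accuracy therefore tends to that of a coin toss. We also prove that ranking the weights by a running average over rounds removes the transition at every fixed density. The proofs rest on a finite-width description of IMP that remains valid for polynomially many rounds.

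## 1 INTRODUCTION

Is a carefully pruned network at least as good as a randomly pruned one? The standard careful method is IMP. It trains the network, removes a small fraction of the smallest weights, and repeats. The surviving weights are either kept (Han et al., 2015; Renda et al., 2020) or rewound to their initial values, as in the lottery ticket experiments of Frankle and Carbin (2019). Using more rounds, with less pruning in each, is usually regarded as the safe choice.

Yang and Wang (2023) proved that a wide randomly pruned network has the NTK of the dense network, up to a scalar. They viewed this as a lower bound on what pruning can achieve. They left magnitude pruning open because its mask depends on the weights. In IMP the mask also depends on the labels, through every earlier training run. This leads to our question:

> *At which densities does IMP, applied to a wide network, match the dense network as random pruning does?*

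We answer it for the architecture of Yang and Wang, with gradient descent on the nonlinear network and exact layerwise selection by magnitude.

- **A sharp phase transition.** Theorem 3.1 identifies the critical density, for both rewinding and fine-tuning. It gives the exact exponential rate at which predictions diverge below that density.
- **Loss of the labels.** The divergence is not a harmless rescaling. The normalized prediction converges to a standard Gaussian whatever the labels are, so the expected accuracy tends to $1/2$ (Corollary 3.2).
- **A repair.** An averaged pruning score, with a weight that does not depend on the data, recovers the dense predictor at every fixed density (Theorem 3.4).

### 1.1 Related Work

**IMP in Practice.** Zhou et al. (2019) found that magnitude masks improve a network before any retraining. They explained this by noting that masking moves weights in the direction in which training moved them. Our starting identity (3) is a quantitative form of their idea. Evci et al. (2022) and Paul et al. (2023) studied empirically what a mask retains from the previous round. Su et al. (2020) reported cases in which iteration hurts and random tickets do better. Redman et al. (2022) interpreted the rounds as a renormalization flow.

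**Theory of Lottery Tickets.** Malach et al. (2020) and Pensia et al. (2020) proved that good subnetworks exist, without analyzing IMP. Elesedy et al. (2020) analyzed IMP for linear models and suggested linearized networks as a next step. Koyuncu (2026) computed the forward covariances between a wide random network and its one-shot magnitude-pruned copy, without training. Our kernels $\Sigma_\tau$ obey the same type of recursion.

**Neural Tangent Kernels.** Within one round, our analysis of training follows the usual NTK argument (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019). Pham et al. (2025, 2026) extended the kernel of Yang and Wang to graphon limits of masks chosen at initialization. These works study the kernel of a single mask. The transition found here comes from feedback between successive masks, and the kernels stay well conditioned across it.

## 2 PRELIMINARIES

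**Notations.** We write $\odot$ for the entrywise product, $\|\cdot\|$ for Euclidean and operator norms, and $\Rightarrow$ for convergence in distribution. The variable $Z$ is standard Gaussian, with density $\phi$. Constants $C,c$, and those in $O(\cdot)$, may depend on all fixed quantities, but not on the width $d$, the number of rounds $R$, or the round.

### 2.1 Problem Formulation

The network has $L\ge2$ hidden layers of width $d$ and ReLU activation $\sigma$. For weights $A=(A^{(1)},\dots,A^{(L+1)})$, let
$$g^{(0)}=x,\qquad f^{(h)}=A^{(h)}g^{(h-1)},\qquad g^{(h)}=\sqrt{2/d}\;\sigma(f^{(h)}),\qquad f(A,x)=f^{(L+1)}\in\mathbb R .$$
The gradient in layer $h$ is $G^{(h)}=b^{(h)}g^{(h-1)\top}$, where
$$b^{(L+1)}=1,\qquad b^{(h)}=\sqrt{2/d}\;D^{(h)}A^{(h+1)\top}b^{(h+1)},\qquad D^{(h)}=\operatorname{diag}\mathbb 1\{f^{(h)}>0\}.$$
Layer $h\ge2$ has $d_h$ rows and $N_h=d_hd$ weights, with $d_h=d$ for $h\le L$ and $d_{L+1}=1$. As in Yang and Wang (2023), the input layer is trained but not pruned.

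Fix training inputs $X=(x_1,\dots,x_n)$, labels $y\in\mathbb R^n$, and a test input $x$. The set $\mathcal X=\{x_1,\dots,x_n,x\}$ consists of pairwise non-parallel unit vectors in $\mathbb R^{d_0}$, with $d_0\ge3$. *Training* means gradient descent on $\frac12\|f(A,X)-y\|^2$ over the unmasked weights, run to convergence with a fixed step $0<\eta\le1/(n(L+1))$. If it does not converge, we take its update to be zero.

**The algorithm.** Fix a final density $\alpha\in(0,1)$ and let $\alpha_r=\alpha^{r/R}$. Draw $W$ with i.i.d. $\mathcal N(0,1)$ entries, and set $m_0\equiv1$ and $Q_0=0$. Round $r=0,\dots,R$ has the following steps, the last round stopping after the first step.

1. Train from $(W+\beta Q_r)\odot m_r$, and let $\Delta_r$ be the change in the weights.
2. Set $Q_{r+1}=\omega Q_r+\lambda\Delta_r$, where $\omega=1-\lambda+\lambda\beta$.
3. In each layer $h\ge2$, let $m_{r+1}$ keep the $\lceil\alpha_{r+1}N_h\rceil$ survivors with the largest $|W+Q_{r+1}|$. Ties are broken arbitrarily.

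| Variant | $\beta$ | $\lambda$ | $\omega$ | Meaning of $W+Q_{r+1}$ |
|---|---|---|---|---|
| rewinding | 0 | 1 | 0 | trained weights |
| fine-tuning | 1 | 1 | 1 | trained weights |
| averaged rewinding | 0 | in $(0,1)$ | $1-\lambda$ | their running average |

We use $0^0=1$. Let $f_r^{\rm in}$ and $f_r$ be the network functions at the start and the end of round $r$.

**Kernels.** Let $\psi_0(u)=1-\frac1\pi\arccos u$ and $\psi_1(u)=u\psi_0(u)+\frac1\pi\sqrt{1-u^2}$. For $\tau\in(0,1]$ put $\Sigma_\tau^{(1)}=\psi_1(x^\top x')$ and $\dot\Sigma^{(1)}_\tau=\psi_0(x^\top x')$. For $h\ge2$ put
$$\Sigma_\tau^{(h)}=\psi_1(\tau\Sigma_\tau^{(h-1)}),\qquad \dot\Sigma_\tau^{(h)}=\psi_0(\tau\Sigma_\tau^{(h-1)}).$$
Define
$$K_\tau=x^\top x'\prod_{k=1}^L\dot\Sigma_\tau^{(k)},\qquad H_\tau=\sum_{h=2}^{L+1}\tau^{2-h}\,\Sigma_\tau^{(h-1)}\prod_{k=h}^L\dot\Sigma_\tau^{(k)} .$$
We omit $\tau$ when it equals $1$. In matrix expressions, a kernel without arguments is evaluated on $X\times X$. The dense NTK is $\Theta_\infty=K+H$, where $K$ comes from the input layer and $H$ from the prunable layers.

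Let $\mathcal Z$ be a centered Gaussian process with covariance $\Sigma^{(L)}$, and set
$$f_{\rm ntk}(x)=\Theta_\infty(x,X)\Theta_\infty^{-1}y,\qquad \mathcal Z_\perp(x)=\mathcal Z(x)-\Theta_\infty(x,X)\Theta_\infty^{-1}\mathcal Z(X).$$
The trained dense network converges in distribution to $f_{\rm ntk}+\mathcal Z_\perp$.

## 3 MAIN RESULTS

**The Critical Density.** For a density $\alpha$, define $t\ge0$, $v$ and $\gamma$ by
$$\mathbb P(|Z|>t)=\alpha,\qquad v=\mathbb E\big[Z^2\mathbb 1\{|Z|>t\}\big]=\alpha+2t\phi(t),\qquad \gamma=\frac{v-\alpha}{\alpha}.$$
Let $\nu$ be the largest eigenvalue of $K^{-1}H$, and set
$$\rho(\alpha)=\frac{\gamma\nu}{1+\gamma+\nu}.$$
Since $\gamma$ is $t$ times the Gaussian hazard rate, it increases strictly from $0$ to $\infty$ as $\alpha$ decreases. Also $\nu\ge H(x_1,x_1)/K(x_1,x_1)=L$. Hence $\rho=1$ at exactly one density $\alpha_c$, given by
$$\gamma(\alpha_c)=\frac{\nu+1}{\nu-1}\in(1,3].$$
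Numerically, $0.126<\alpha_c<0.453$. As the depth grows, $\alpha_c\to0.452\ldots$, uniformly in the data.

Call $x$ *generic* if $(H-\nu K)(x,X)\mathbf u\ne0$ for some $\mathbf u$ with $H\mathbf u=\nu K\mathbf u$. Almost every $x$ is generic (Lemma A.1). Below, $\kappa=\kappa(L)>0$ is the constant of Theorem 3.5.

**Theorem 3.1 (Phase transition of IMP).** *Let $d\to\infty$ and $R\to\infty$, with $R\le d^\kappa$. Consider rewinding or fine-tuning.*

*(a) Let $\alpha>\alpha_c$. With probability tending to one, every round reaches zero training loss. The prediction $f_R(x)$ is bounded in probability, and under rewinding*
$$f_R(x)\Rightarrow f_{\rm ntk}(x)+v^{L/2}\mathcal Z_\perp(x).$$

*(b) Let $\alpha<\alpha_c$, let $x$ be generic, and put*
$$\Gamma=\int_0^1\max\{\log\rho(\alpha^u),0\}\,du>0 .$$
*If $R\le\frac{\kappa}{2\Gamma}\log d$, then with probability tending to one every round still reaches zero training loss. However, there are deterministic numbers $\varsigma_R=e^{(\Gamma+o(1))R}$, independent of the labels, such that*
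$$f_R(x)/\varsigma_R\Rightarrow\mathcal N(0,1).$$
*If instead $R/\log d\to\infty$, then with probability tending to one some round starts with $\|y-f_r^{\rm in}(X)\|\ge c\,d^\kappa$.*

The number of rounds may grow arbitrarily slowly.

**Corollary 3.2.** *Let $\alpha<\alpha_c$ and $R\to\infty$, with $R\le\frac{\kappa}{2\Gamma}\log d$. For any test distribution with labels $\pm1$ whose inputs have a density on the sphere, the expected accuracy of $\operatorname{sign}f_R$ tends to $1/2$.*

*Proof.* At almost every input, each sign has probability tending to $1/2$. Apply dominated convergence. ∎

**Remark 3.3.** Random pruning has no such transition. Its limiting NTK is $\alpha^L\Theta_\infty$ (Yang and Wang, 2023). Lemmas B.1–B.3 apply to a single random mask with $v$ replaced by $\alpha$, and give the limit $f_{\rm ntk}+\alpha^{L/2}\mathcal Z_\perp$ at every fixed density.

**Removing the Transition.** The instability is an overshoot, so it can be damped by the classical device of relaxing a fixed-point iteration (Mann, 1953).

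**Theorem 3.4 (Averaged IMP).** *Fix any $\alpha\in(0,1)$. Run averaged rewinding with $\lambda(1+\rho(\alpha))<2$; the choice $\lambda=\alpha/v$ always qualifies. If $R\to\infty$ and $R\le d^\kappa$, then*
$$f_R(x)\Rightarrow f_{\rm ntk}(x)+v^{L/2}\mathcal Z_\perp(x).$$

**Non-Asymptotic Bound.** Let $t_r,v_r,\gamma_r,\rho_r$ correspond to $\alpha_r$. For $s\le r$, with $\tau=\sqrt{v_r/v_s}$, define
$$T_{r,s}=v_r^{L-1}(v_rK_\tau+\alpha_rH_\tau),\qquad B_{r,s}=v_r^{L-1}(v_r-\alpha_r)H_\tau,\qquad U_{r,s}=\beta T_{r,s}+B_{r,s}.$$
Write $\Theta_r=T_{r,r}$ and $B_r=B_{r,r}$, so that $\Theta_r+B_r=v_r^L\Theta_\infty$. Let $z_r$ be the untrained network obtained from $W$ by deleting the weights with $|W_{ij}|\le t_r$ in the layers $h\ge2$. Finally, let
$$\mathbf c_r=\Theta_r^{-1}\big(y-f_r^{\rm in}(X)\big),$$
and call round $r$ *tame* if $\|\mathbf c_r\|\le d^\kappa$.

**Theorem 3.5 (IMP at finite width).** *There is $\kappa=\kappa(L)>0$ such that, for large $d$ and $R\le d^\kappa$, the following holds on $\mathcal X$ with probability at least $1-1/d$. For every $r\le R$ such that all earlier rounds are tame,*
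$$f_r^{\rm in}=z_r+\lambda\sum_{s<r}\omega^{r-1-s}\,U_{r,s}(\cdot,X)\,\mathbf c_s+O(d^{-10\kappa}).\tag{1}$$
*If round $r$ is also tame, it reaches zero training loss and*
$$f_r=f_r^{\rm in}+\Theta_r(\cdot,X)\,\mathbf c_r+O(d^{-10\kappa}).\tag{2}$$

## 4 THE PHASE TRANSITION

This section outlines the proofs of Theorems 3.1 and 3.4. The details are in Appendix A.

Training moves a typical weight by a vanishing amount $q$, so it changes few pruning decisions. Those changes are biased in the direction of $q$:
$$\mathbb E\big[Z\,\mathbb 1\{|Z+q|>t\}\big]=\phi(t-q)-\phi(t+q)=(v-\alpha)q+O(|q|^3).\tag{3}$$
The update itself acts on a fraction $\alpha$ of the weights. The next mask therefore repeats the update with relative strength $\gamma$. Retraining compensates for this, and the following mask repeats the compensation.

For rewinding, the result is approximately
$$\mathbf c_r=-\Theta_r^{-1}B_r\,\mathbf c_{r-1}+\Theta_r^{-1}\big(y-z_r(X)\big),$$
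and $\Theta_r^{-1}B_r$ has spectral radius $\rho_r$. For fine-tuning, the partial sums of the $\mathbf c_r$ satisfy the same recursion with an additional long-memory term.

When $\rho<1$, the rewinding recursion tracks its fixed point. This gives the dense predictor because $\Theta_r+B_r$ is a multiple of $\Theta_\infty$. When $\rho>1$, the recursion amplifies whatever alternates from round to round. The labels are constant in $r$, whereas $z_r$ is as rough as a Brownian path. We show that the amplified signal consists asymptotically of this noise alone.

## 5 THE NON-ASYMPTOTIC BOUND

This section outlines the proof of Theorem 3.5. The details are in Appendix B.

Identity (3) requires $q$ to be independent of the weight, which fails in IMP. We restore independence by resampling every weight that lies in a narrow window around one of the thresholds $t_r$. The resulting *reference networks* have almost the same features as the actual ones. They are also exactly independent of the positions and values of the weights in the windows.

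Each training update is close to a combination of reference gradients. Such combinations have at most $nR$ coefficients, so a union bound makes (3) valid for all of them at once. Finally, the entries disturbed near $t_r$ are all deleted at $t_{r+1}$. Errors in the masks therefore do not accumulate, which permits polynomially many rounds.

## 6 DISCUSSION AND FUTURE WORK

In the kernel regime, random pruning is not a lower bound for IMP. At densities below $\alpha_c$, pruning more gradually makes IMP worse, and zero training loss gives no warning of this.

Our results concern the squared loss, with fixed depth, sample and final density. We do not treat $\alpha=\alpha_c$, and for fine-tuning above $\alpha_c$ we prove boundedness without identifying the limit. We report no experiments, and do not claim that this instability explains the failure of IMP at high sparsity in networks that learn features. Whether it survives feature learning, and whether averaging helps there, remain open.

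# Supplementary Materials

Throughout, $\ell=\log d$.

## A ASYMPTOTIC ANALYSIS (Proof of Theorems 3.1 and 3.4)

### A.1 Auxiliary Results

**Lemma A.1.** *The matrices $K$, $H$ and $\Sigma^{(L)}$ are positive definite. Almost every $x$ is generic.*

*Proof.* Each of the three kernels is a power series in $x^\top x'$ with nonnegative coefficients, infinitely many of them positive. The matrices $[(x_a^\top x_{a'})^k]$ are positive semidefinite and tend to the identity as $k\to\infty$. This proves the first claim.

Fix an eigenvector $\mathbf u$ for $\nu$, and an index $a$ with $\mathbf u_a\ne0$. The function $x\mapsto(H-\nu K)(x,X)\mathbf u$ is continuous on the sphere. It is analytic on the sphere with the points $\pm x_1,\dots,\pm x_n$ removed, which is connected.

At angle $\theta$ from $-x_a$, the first-layer kernels with $x_a$ are $\dot\Sigma^{(1)}=\theta/\pi$ and $\Sigma^{(1)}=O(\theta^3)$. Hence $H(x,x_a)$ is a constant plus $O(\theta^3)$, while $K(x,x_a)=-c\theta+O(\theta^3)$ with $c>0$. The terms with other indices are smooth there. So the function is not differentiable at $-x_a$, and in particular is not identically zero. Its zero set therefore has measure zero. ∎

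**Lemma A.2.** *On $\mathcal X\times\mathcal X$ the following hold.*

*(a) For $s<r$, $\ \|U_{r,s}-U_{r,s+1}\|+\|U_{r,s}-U_{r-1,s}\|\le C/\sqrt{R(r-s)}$.*

*(b) $U_{r,s}=U(r/R,s/R)$, where $U(u,u')$ is $C^1$ on $0\le u'<u\le1$ and $U(\cdot,0)$ is $C^1$ on $[0,1]$.*

*(c) The sequence $B_{r,r-1}-B_r$, taken to be $0$ at $r=0$, is $O(R^{-1/2})$ and has increments $O(R^{-3/2})$.*

*Proof.* Write $\tau=e^{-\xi^2/2}$, where $\xi\ge0$ stays bounded. The kernels $K_\tau$ and $H_\tau$ are smooth for $\xi>0$. They are Lipschitz in $\xi$, because $\psi_1$ is $1$-Lipschitz, $|\psi_0'|\le C/\xi$ on $[-\tau,\tau]$, and $|d\tau/d\xi|\le\xi$.

Let $V(u)=-\log v(\alpha^u)$. Since $dv/d\alpha=t^2$, we have $V'(u)\asymp u^2$ and $V''(u)=O(u)$. Thus
$$\xi_{r,s}^2=V(r/R)-V(s/R)\asymp r^2(r-s)/R^3 .$$
Replacing $s$ by $s+1$, or $r$ by $r-1$, changes $\xi^2$ by $O(r^2/R^3)$. It therefore changes $\xi$ by $O(1/\sqrt{R(r-s)})$. The prefactors in $U_{r,s}$ are smooth in $r/R$, so (a) follows.

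For (b), note in addition that $\frac{d}{du}\sqrt{V(u)}=O(\sqrt u)$. For (c), we have $\xi_{r,r-1}\asymp rR^{-3/2}$ and $\xi_{r+1,r}^2-\xi_{r,r-1}^2=O(r/R^3)$. Hence $\xi_{r+1,r}-\xi_{r,r-1}=O(R^{-3/2})$. ∎

**Lemma A.3.** *Let $0\le\theta<1$ and $a_{-1}=0$. Suppose $a_r\ge0$ and*
$$a_r\le\theta a_{r-1}+C\sum_{s<r}\frac{a_s}{\sqrt{R(r-s)}}+b\qquad(0\le r\le r_1\le R).$$
*Then $\max_{r\le r_1}a_r\le C'b$, where $C'$ depends only on $\theta$ and $C$.*

*Proof.* We have $\sum_{k\ge1}e^{-Mk/R}/\sqrt{Rk}\le\sqrt{\pi/M}$. So $a^*=\max_r e^{-Mr/R}a_r$ satisfies $a^*\le(\theta+C\sqrt{\pi/M})a^*+b$. Take $M$ large. ∎

### A.2 Reduction to a Linear System

For any sequence $\mathbf c_0,\dots,\mathbf c_R$, put $S_{-1}=0$ and $S_r=\omega S_{r-1}+\lambda\mathbf c_r$. This change of variables is invertible. Define functions on $\mathcal X$ by
$$(\mathcal LS)_r=\Theta_r(\cdot,X)\mathbf c_r+\lambda\sum_{s<r}\omega^{r-1-s}U_{r,s}(\cdot,X)\mathbf c_s .$$
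Summation by parts and the identity $\omega-\lambda\beta=1-\lambda$ give
$$(\mathcal LS)_r=\lambda^{-1}\Theta_r(\cdot,X)\big(S_r-(1-\lambda)S_{r-1}\big)+B_r(\cdot,X)S_{r-1}+\sum_{s<r}M_{r,s}(\cdot,X)S_s,\tag{4}$$
where $M_{r,s}=\omega^{r-1-s}(U_{r,s}-U_{r,s+1})$. By Lemma A.2,
$$\|M_{r,s}\|\le C\omega^{r-1-s}/\sqrt{R(r-s)}.$$
The system $(\mathcal LS)_r(X)=w_r$ is therefore the recursion
$$S_r=\Phi_rS_{r-1}+\lambda\Theta_r^{-1}\Big(w_r-\sum_{s<r}M_{r,s}S_s\Big),\qquad \Phi_r=(1-\lambda)I-\lambda\Theta_r^{-1}B_r .\tag{5}$$

We measure $S$ in the norm $(S^\top KS)^{1/2}$, which is equivalent to the Euclidean one. In this inner product $K^{-1}H$ has an orthonormal eigenbasis, with eigenvalues $0<\nu_i\le\nu$. The same basis diagonalizes every $\Theta_r^{-1}B_r$, with eigenvalues $\gamma_r\nu_i/(1+\gamma_r+\nu_i)\in[0,\rho_r]$.

By linearity there are deterministic vectors $p_0,\dots,p_R$, independent of $y$ and $d$, such that
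$$(\mathcal LS)_R(x)=\sum_rp_r^\top(\mathcal LS)_r(X)\quad\text{for every sequence }S.\tag{6}$$
Now work on the event of Theorem 3.5. Up to and including the first round that is not tame, the coefficients of IMP solve (5) with $w_r=y-z_r(X)+O(d^{-10\kappa})$. If all rounds are tame, then
$$f_R(x)=z_R(x)+\sum_rp_r^\top\big(y-z_r(X)\big)+O\Big(d^{-10\kappa}\big(1+\textstyle\sum_r\|p_r\|\big)\Big).\tag{7}$$

By Lemma B.1, with probability tending to one all $|z_r|\le\ell$ on $\mathcal X$. When computing distributions, we condition on the first $L$ layers of $W$, on the event that their features satisfy that lemma. Then
$$z_r(x')=\sum_{j\le d}W_j^{(L+1)}\mathbb 1\{|W^{(L+1)}_j|>t_r\}\,g^{(L)}_{r,j}(x'),\qquad |g^{(L)}_{r,j}|\le C\ell/\sqrt d,\tag{8}$$
is a sum of independent centered terms. For $s\le r$ and $\tau=\sqrt{v_r/v_s}$,
$$\mathbb E\,z_r(x')z_s(x'')=v_r\,\mathcal G_{r,s}(x',x'')+O(d^{-10\kappa}),\qquad \mathcal G_{r,s}=\mathcal G_{s,r}=(v_rv_s)^{(L-1)/2}\Sigma_\tau^{(L)}.\tag{9}$$

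### A.3 The Stable Phase

*Proof of Theorems 3.1(a) and 3.4.* In both theorems $\lambda(1+\rho(\alpha))<2$. The choice $\lambda=\alpha/v=1/(1+\gamma)$ qualifies because $\rho<\gamma$. Hence $\|\Phi_r\|\le\theta<1$, uniformly in $r$ and $R$.

Lemma A.3 gives $\|S_r\|\le C\max_{s\le r}\|w_s\|$ for every solution of (5). By induction, the coefficients of IMP satisfy $\|\mathbf c_r\|\le C\ell$, so all rounds are tame. By (4) and (6), we also have $\sum_r\|p_r\|\le C$. Equations (7) and (9) now show that $f_R(x)$ is bounded in probability.

Suppose $\beta=0$. Then $\omega<1$, so $\sum_s\|M_{r,s}\|=O(R^{-1/2})$. Let $S$ solve (5) with $w_r=y-z_r(X)$, and put $S_r^*=(\Theta_r+B_r)^{-1}w_r$. Then
$$S_r-S_r^*=\Phi_r(S_{r-1}-S_{r-1}^*)+\Phi_r(S^*_{r-1}-S_r^*)-\lambda\Theta_r^{-1}\sum_{s<r}M_{r,s}S_s .$$
Lemma A.3, applied to $L^2$ norms, shows that the $S_s$ are bounded in $L^2$. With (9), the last two terms are therefore $o(1)$ in $L^2$, uniformly in $r\ge1$. Since $\theta<1$, both $S_R$ and $S_{R-1}$ equal $S^*_R+o(1)$ in $L^2$.

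Substitute this in (4), and use $\Theta_R+B_R=v^L\Theta_\infty$. We obtain
$$f_R(x)=z_R(x)+\Theta_\infty(x,X)\Theta_\infty^{-1}\big(y-z_R(X)\big)+o_{\mathbb P}(1).$$
By (8), (9) and Lyapunov's central limit theorem, $z_R\Rightarrow v^{L/2}\mathcal Z$ on $\mathcal X$. ∎

### A.4 The Unstable Phase

In this subsection $\lambda=1$, $\alpha<\alpha_c$, and $x$ is generic.

**Lemma A.4 (Amplification).** *Every solution of (5) satisfies $\|S_r\|\le e^{(\Gamma+o(1))R}\max_{s\le r}\|w_s\|$. Moreover $\max_r\|p_r\|=e^{(\Gamma+o(1))R}$.*

*Proof.* *Upper bounds.* Fix $\epsilon>0$, assume $\|w_s\|\le1$, and let $P_r=\prod_{k\le r}(\max\{\rho_k,1\}+\epsilon)$. If $\|S_s\|\le C_\epsilon P_s$ for $s<r$, then
$$\|S_r\|\le\big(\rho_r+C(1+1/\epsilon)R^{-1/2}\big)C_\epsilon P_{r-1}+C\le C_\epsilon P_r,$$
provided $C_\epsilon$ and $R$ are large. Letting $\epsilon\downarrow0$ proves the bound on $S_r$. The upper bound on $p_r$ follows from (4) and (6).

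*Lower bound.* Fix $0<\epsilon<\rho(\alpha)-1$, and let $r_0$ be the first round with $\rho_{r_0}\ge1+\epsilon$. Let $\Pi$ be the $K$-orthogonal projection onto the eigenspace of $\nu$. For a unit vector $\mathbf u$ in that space, take $w_{r_0}=\Theta_{r_0}\mathbf u$ and all other $w_r=0$. Then $S_r=0$ for $r<r_0$, and $S_{r_0}=\mathbf u$. We claim that for $r>r_0$,
$$\|\Pi S_r\|\ge(\rho_r-R^{-1/4})\|\Pi S_{r-1}\|,\qquad \|(I-\Pi)S_r\|\le R^{-1/4}\|\Pi S_r\|.\tag{10}$$

Assume this for earlier rounds. Their geometric growth bounds the memory term in (5) by $C_\epsilon R^{-1/2}\|\Pi S_{r-1}\|$, which gives the first inequality. On the range of $I-\Pi$ we have $\|\Phi_r\|\le\rho_r-c$ for $r\ge r_0$. Hence
$$\|(I-\Pi)S_r\|\le\big((\rho_r-c)R^{-1/4}+C_\epsilon R^{-1/2}\big)\|\Pi S_{r-1}\|,$$
which gives the second inequality for large $R$.

The same estimates yield $S_R=-\rho_R\Pi S_{R-1}+o(\|\Pi S_{R-1}\|)$. A direct calculation gives $B_R-\rho_R\Theta_R=\rho_Rv^L\nu^{-1}(H-\nu K)$. So (4) becomes
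$$(\mathcal LS)_R(x)=\rho_Rv^L\nu^{-1}(H-\nu K)(x,X)\,\Pi S_{R-1}+o(\|\Pi S_{R-1}\|).$$
By (10), the linear map $\mathbf u\mapsto\Pi S_{R-1}$ is injective on the eigenspace, hence onto. Choose $\mathbf u$ so that its image is parallel to a fixed eigenvector witnessing that $x$ is generic. Then
$$\|p_{r_0}\|\ge c\prod_{r_0<r<R}(\rho_r-R^{-1/4}).$$
Let $R\to\infty$ and then $\epsilon\downarrow0$. ∎

Define
$$\varsigma_R^2=\sum_{r,s}v_{\max(r,s)}\,p_r^\top\mathcal G_{r,s}\,p_s .$$

**Lemma A.5 (The noise).** *We have $\varsigma_R=e^{(\Gamma+o(1))R}$ and*
$$\sum_r\|p_r\|\le CR^{3/2}\varsigma_R,\qquad \sum_r\frac r{R^2}\|p_r\|\le C\varsigma_R.\tag{11}$$
*Moreover $\varsigma_R^{-1}\sum_rp_r^\top z_r(X)\Rightarrow\mathcal N(0,1)$.*

*Proof.* For fixed $R$, the block matrix $(\mathcal G_{r,s})$ is a limit of Gram matrices, by Lemma B.1. So there are vectors $\zeta_r$ with $\langle\zeta_r,\zeta_s\rangle=p_r^\top\mathcal G_{r,s}p_s$. Lemma A.1 gives $\|\zeta_r\|\ge c\|p_r\|$.

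Put $v_{R+1}=0$. Then $v_k-v_{k+1}\ge c(k+1)^2/R^3$ for all $k\le R$, and
$$\varsigma_R^2=\sum_{k=0}^R(v_k-v_{k+1})\|\zeta_0+\dots+\zeta_k\|^2\ge c\sum_{r=0}^R\frac{(r+1)^2}{R^3}\|p_r\|^2 .$$
The inequality holds because $\zeta_r$ is a difference of consecutive partial sums. Cauchy–Schwarz gives (11). Since also $\varsigma_R\le C\sum_r\|p_r\|$, Lemma A.4 gives the rate.

By (8), $\varsigma_R^{-1}\sum_rp_r^\top z_r(X)$ is a sum of $d$ independent centered terms. By (9) and (11), its variance is $1+O(R^3d^{-10\kappa})$. The third absolute moments sum to $O(R^{9/2}\ell^3/\sqrt d)=o(1)$. Lyapunov's theorem applies. ∎

**Lemma A.6 (The labels).** *We have $\sum_rp_r^\top y=o(\varsigma_R)$.*

*Proof.* We construct a bounded sequence that nearly solves the system with $w_r\equiv y$. Write $\nabla S_r=S_r-S_{r-1}$. On $X$ we have
$$(\mathcal LS)_r=(\mathcal L_0S)_r-\tilde B_r\nabla S_r,$$
with $\tilde B_0=0$ and the following definitions.

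- For rewinding, $\tilde B_r=B_{r,r-1}$ and $(\mathcal L_0S)_r=(\Theta_r+\tilde B_r)S_r$.
- For fine-tuning, $\tilde B_r=B_r$ and $(\mathcal L_0S)_r=\sum_{s\le r}U_{r,s}\nabla S_s$.

In both cases $\|\tilde B_r-\tilde B_{r-1}\|\le C/R$, so $\|\tilde B_r\|\le Cr/R$. We claim that, for large $R$, the solution of $\mathcal L_0S=w$ satisfies:

(i) $\|S_0\|\le C\|w_0\|$ and $\max_{r\ge1}\|\nabla S_r\|\le C\big(\|w_0\|/R+\max_{r\ge1}\|\nabla w_r\|\big)$;

(ii) if $w_r\equiv y$, then $\max_{r\ge2}\|\nabla S_r-\nabla S_{r-1}\|=o(1/R)$.

For rewinding, Lemma A.2(c) shows that $\Theta_r+\tilde B_r$ equals $v_r^L\Theta_\infty$ plus a term of size $O(R^{-1/2})$ with increments $O(R^{-3/2})$. So $R$ times the increment of its inverse converges uniformly to a continuous function of $r/R$. Both claims follow.

For fine-tuning, put $\nabla U_{r,s}=U_{r,s}-U_{r-1,s}$ for $s<r$, and $\nabla U_{r,r}=0$. Subtracting consecutive equations gives
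$$v_r^L\Theta_\infty\nabla S_r=\nabla w_r-\nabla U_{r,0}S_0-\sum_{1\le s<r}\nabla U_{r,s}\nabla S_s\qquad(r\ge1).\tag{12}$$
Lemma A.2(b) gives $\|\nabla U_{r,0}\|\le C/R$. Claim (i) now follows from Lemmas A.2(a) and A.3. For (ii), we have, uniformly in $r\ge2$,
$$\|\nabla U_{r,0}-\nabla U_{r-1,0}\|=o(1/R),\qquad \sum_{1\le s<r}\|\nabla U_{r,s}-\nabla U_{r-1,s}\|=o(1).$$
The first estimate is Lemma A.2(b). In the second, the terms with $r-s\le\epsilon R$ contribute $O(\sqrt\epsilon)$ by part (a), and each other term is $o(1/R)$ by part (b). Subtract consecutive equations (12), and use $\nabla S_s=O(1/R)$ for $s\ge1$. This gives (ii).

Now let $S'=\mathcal L_0^{-1}y$ and $w_r=\tilde B_r\nabla S_r'$. Then $w_0=0$, and (i) and (ii) give $\max_r\|\nabla w_r\|=o(1/R)$. By (i), $S''=\mathcal L_0^{-1}w$ has $\max_r\|\nabla S''_r\|=o(1/R)$. The sequence $S=S'+S''$ is bounded, and
$$(\mathcal LS)_r(X)=y-\tilde B_r\nabla S_r''=y+o(r/R^2)$$
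uniformly in $r$. By (4), $(\mathcal LS)_R(x)=O(1)$. Equations (6) and (11) give $\sum_rp_r^\top y=O(1)+o(\varsigma_R)$. ∎

*Proof of Theorem 3.1(b).* By Lemmas A.5 and A.6, the right side of (7), divided by $\varsigma_R$, converges to $\mathcal N(0,1)$. This holds whenever $R\to\infty$ and $R\le d^\kappa$.

Suppose $R\le\frac\kappa{2\Gamma}\log d$. Lemma A.4 gives inductively $\|\mathbf c_r\|\le C\ell\,d^{\kappa/2+o(1)}$. So all rounds are tame, and (7) applies.

Suppose $R/\log d\to\infty$. If all rounds are tame, then (1) and (2) give $|f_R(x)|\le CRd^\kappa=o(\varsigma_R)$. By (7) and the Gaussian limit, this has probability tending to zero. A round that is not tame has $\|y-f_r^{\rm in}(X)\|\ge cd^\kappa$. ∎

## B NON-ASYMPTOTIC ANALYSIS (Proof of Theorem 3.5)

### B.1 Conventions and Probability

Put $\Lambda=d^{3\kappa}$, so that $CRd^\kappa\ell^C\le\Lambda$ for large $d$. The symbol $\hat O(\cdot)$ hides a power of $\Lambda$ that depends only on $L$. We choose $\kappa$ last, so that these powers are smaller than each of the finitely many fixed positive powers of $d$ that occur below. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every inverse power of $d$.

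We use the inequalities of Hoeffding, Bernstein, Chernoff and Berry–Esseen, and two further standard facts (Vershynin, 2018, Theorems 4.4.5 and 6.2.1).

- A matrix with at most $d$ rows and columns, and independent centered entries of bounded sub-Gaussian norm, has norm $O(\sqrt d)$ w.o.p.
- (Hanson–Wright) For independent uniform signs $\varepsilon$ and a fixed matrix $P$, w.o.p. $|\varepsilon^\top P\varepsilon-\operatorname{Tr}P|\le\ell^2\|P\|_F$.

W.o.p. all weights are at most $\ell$ in absolute value, and no row or column of $W$ has more than $\ell^2$ entries in any interval $[k/d,(k+1)/d]$. Consequently,
$$\text{each row and column has at most }\ell^2(d|J|+2)\text{ entries in any interval }J.\tag{13}$$

### B.2 Reference Networks

For $h\ge2$, define
$$\delta_h=\Lambda^{3h-1}/\sqrt{N_h},\qquad \mathcal W_h=\{u:\ \big||u|-t_r\big|\le\delta_h\text{ for some }1\le r\le R\}.$$
Then $\mu_h=\mathbb P(Z\in\mathcal W_h)=\hat O(d^{-1/2})$. Note also that $t_r-t_{r-1}\ge c/R\gg d^{-1/4}$. Generate layer $h$ as
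$$W_{ij}=I_{ij}W'_{ij}+(1-I_{ij})W^\circ_{ij}.$$
Here $I_{ij}$ is Bernoulli$(\mu_h)$, $W'_{ij}$ is $Z$ conditioned on $\mathcal W_h$, and $W^\circ_{ij}$ is $Z$ conditioned on its complement. All these variables are independent.

The reference network $\bar A_r$ has input layer $W^{(1)}$. Its other layers are $W^\circ\odot\bar m_r$, where $\bar m_r=\mathbb 1\{|W^\circ|>t_r\}$. Bars mark its features and gradients, and masks equal $1$ on the input layer.

**Lemma B.1.** *There is $\chi=\chi(L)\in(0,1/10]$ such that w.o.p. the following hold for all $s\le r\le R$, $1\le h\le L$ and $x,x'\in\mathcal X$, with $\tau=\sqrt{v_r/v_s}$.*

*(a) All weight matrices have norm $O(\sqrt d)$. All entries of $W^\circ$, all pre-activations and outputs, and all entries of $\bar A_r^{(h+1)\top}\bar b_r^{(h+1)}$ are at most $\ell$ in absolute value. In particular, $\bar g_r^{(h)}$ and $\bar b_r^{(h)}$ have norm $O(1)$ and entries $O(\ell/\sqrt d)$.*

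*(b) At most $Cd^{3/4}$ entries of $\bar f_r^{(h)}(x)$ lie in $[-d^{-1/4},d^{-1/4}]$.*

*(c) Up to errors $O(d^{-\chi})$,*
$$\langle\bar g_r^{(h)}(x),\bar g_s^{(h)}(x')\rangle=(v_rv_s)^{(h-1)/2}\Sigma_\tau^{(h)},\qquad \langle\bar b_r^{(h)}(x),\bar b_s^{(h)}(x')\rangle=v_r^{L+1-h}\prod_{k=h}^L\dot\Sigma_\tau^{(k)}.$$

*(d) Up to errors $O(d^{-\chi})$,*
$$\sum_{k=2}^{L+1}\langle\bar G_r^{(k)}(x),\bar G_s^{(k)}(x')\rangle=v_r^{L-1}H_\tau(x,x'),\qquad \langle\bar m_r\odot\bar G_r(x),\bar G_s(x')\rangle=T_{r,s}(x,x').$$

*The same statements hold with $W$ in place of $W^\circ$.*

*Proof.* In each layer $h\ge2$, the pairs $(\bar A_{r,ij},\bar A_{s,ij})$ are i.i.d. and sub-Gaussian. The two entries share a uniform sign that is independent of their moduli, and $\mathbb E\bar A_{r,ij}\bar A_{s,ij}=v_r+O(d^{-1/4})$. The mask entries are i.i.d. with mean $\alpha_r+O(d^{-1/4})$. We use only these facts, which also hold for $W$.

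*Part (a).* The matrix bounds give $\|\bar g\|,\|\bar b\|=O(1)$. Given the earlier layers, each pre-activation is sub-Gaussian with bounded parameter. Given the first $L$ layers, each entry of $\bar A^{(h+1)\top}\bar b^{(h+1)}$ is a linear form in the output weights, with coefficient vector of norm $O(1)$.

*Part (b) and the forward estimate.* We induct on $h$. Given the earlier layers, the pairs $(\bar f^{(h)}_{r,i}(x),\bar f^{(h)}_{s,i}(x'))$ are i.i.d. in $i$. For $h=1$ they are Gaussian. For $h\ge2$, each is a sum of independent centered vectors whose third absolute moments total $O(\ell/\sqrt d)$. Up to a polynomially small error, the variances are $v_r^{h-1}$ and $v_s^{h-1}$, and the correlation is $\tau\Sigma_\tau^{(h-1)}$.

Berry–Esseen gives $\mathbb P(|\bar f_i^{(h)}|\le u)\le C(u+\ell/\sqrt d)$, and Hoeffding then gives (b). Next, mollify $\sigma$ and its derivative $\dot\sigma$ at scale $d^{-1/8}$, and replace the summands by Gaussians one at a time. This changes the expectations of $\sigma(\cdot)\sigma(\cdot)$ and $\dot\sigma(\cdot)\dot\sigma(\cdot)$ by $O(\ell^Cd^{-1/8})$. For unit variances, the Gaussian expectations are $\psi_1/2$ and $\psi_0/2$, which are Hölder continuous in the correlation. Bernstein's inequality now gives the forward estimate, together with
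$$\tfrac2d\operatorname{Tr}\big(\bar D_r^{(h)}(x)\bar D_s^{(h)}(x')\big)=\dot\Sigma_\tau^{(h)}+O(d^{-\chi}).$$

*The backward estimate.* We use a trace recursion, in the spirit of Fan and Wang (2020). For network $r$ at $x$, put
$$J_h=\sqrt{2/d}\,\bar D^{(h)},\qquad J_k=\sqrt{2/d}\,\bar D^{(k)}\bar A^{(k)}J_{k-1}\quad(k>h),$$
so that $\bar b^{(h)\top}=\bar A^{(L+1)}J_L$. Define $J'_k$ in the same way for network $s$ at $x'$. The matrix $P_k=J_kJ_k'^\top$ has norm $O(1/d)$ and is independent of layer $k+1$.

Let $a,a'$ be corresponding rows of that layer in the two networks. Apply Hanson–Wright to their common signs, given the moduli, and Bernstein to the diagonal terms. This gives $aP_ka'^\top=v_r\operatorname{Tr}P_k+O(d^{-1/4})$, simultaneously for all rows. Hence
$$\operatorname{Tr}P_{k+1}=v_r\dot\Sigma_\tau^{(k+1)}\operatorname{Tr}P_k+O(d^{-\chi}).$$
Start from $\operatorname{Tr}P_h=\dot\Sigma_\tau^{(h)}+O(d^{-\chi})$, and finish with the output row.

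*Part (d).* The first formula follows from (c). In the second, a layer contributes $(\bar b_r\odot\bar b_s)^\top\bar m_r(\bar g_r\odot\bar g_s)$. In a $d\times d$ layer, both vectors have norm $O(\ell/\sqrt d)$, and $\|\bar m_r-\alpha_r\mathbf 1\mathbf 1^\top\|=O(d^{3/4})$. So the mask may be replaced by $\alpha_r$. In the output layer the mask is independent of the features, and Hoeffding gives the same conclusion. The input layer contributes $v_r^LK_\tau$. ∎

### B.3 Training for One Round

Call weights $A$ *$r$-close* if $\|A^{(h)}-\bar A_r^{(h)}\|\le d^{2/5}$ for all $h$, and
$$\|(A^{(h)}-\bar A_r^{(h)})\,\bar g_r^{(h-1)}(x')\|\le\Lambda^{3h}\qquad(h\le L,\ x'\in\mathcal X).$$

**Lemma B.2.** *Let $A$ and $A'$ be $r$-close. At every input in $\mathcal X$, and for $h\le L$,*
$$\|g^{(h)}(A)-\bar g_r^{(h)}\|\le C\Lambda^{3h}/\sqrt d,\qquad \|b^{(h)}(A)-\bar b_r^{(h)}\|\le Cd^{-1/10}.$$
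*Moreover,*
$$f(A)-f(A')=\sum_h\tilde b^{(h)\top}(A^{(h)}-A'^{(h)})\,g^{(h-1)}(A'),\tag{14}$$
*where $\tilde b^{(L+1)}=1$ and $\|\tilde b^{(h)}-\bar b_r^{(h)}\|\le Cd^{-1/10}$.*

*Proof.* We have
$$f^{(h)}(A)-f^{(h)}(A')=(A^{(h)}-A'^{(h)})g^{(h-1)}(A')+A^{(h)}\big(g^{(h-1)}(A)-g^{(h-1)}(A')\big).$$
Taking $A'=\bar A_r$ gives $\|f^{(h)}(A)-\bar f_r^{(h)}\|\le C\Lambda^{3h}$ by induction, and hence the first bound. By Lemma B.1(b), at most $Cd^{3/4}+C\Lambda^{6h}d^{1/2}=O(d^{3/4})$ pre-activations in each layer differ in sign from the reference.

Write $\sigma(f^{(h)}(A))-\sigma(f^{(h)}(A'))=\tilde D^{(h)}(f^{(h)}(A)-f^{(h)}(A'))$. We can take $\tilde D^{(h)}$ diagonal, with entries in $[0,1]$, and equal to $\bar D^{(h)}_r$ outside $O(d^{3/4})$ positions. Unrolling the recursion gives (14), with $\tilde b^{(h)}=\sqrt{2/d}\,\tilde D^{(h)}A^{(h+1)\top}\tilde b^{(h+1)}$. Dropping indices on the right,
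$$\tilde b^{(h)}-\bar b^{(h)}=\sqrt{2/d}\,\big[(\tilde D-\bar D)\bar A^\top\bar b+\tilde D(A-\bar A)^\top\bar b+\tilde DA^\top(\tilde b-\bar b)\big].$$
By Lemma B.1(a), its norm is at most $C\ell d^{-1/8}+Cd^{-1/10}+C\|\tilde b^{(h+1)}-\bar b^{(h+1)}\|$. Induct downward. The same argument applies to $b^{(h)}(A)$. ∎

Call round $r$ *regular* if, in the pruned layers, (R1) and (R2) hold, and in addition (R3) holds.

- (R1) $m_r=\mathbb 1\{|W|>t_r\}$ at every entry with $\big||W|-t_r\big|>d^{-1/4}$.
- (R2) In layer $h$, the masks $m_r$ and $\bar m_r$ differ in at most $\Lambda^{3h}\sqrt{N_h}$ entries.
- (R3) All weights within Frobenius distance $\Lambda$ of $W\odot m_r$ are $r$-close.

For $h\ge2$, the entries of $\bar G^{(h)}$ are $O(\ell^2/\sqrt{N_h})$. So (R2) and Lemma B.1(d) imply
$$\langle m_r\odot\bar G_r(x),\bar G_s(x')\rangle=T_{r,s}(x,x')+O(d^{-\chi}).\tag{15}$$

**Lemma B.3.** *Suppose rounds $0,\dots,r$ are regular and tame. Then all iterates $A_k$ of round $r$ are $r$-close. The residuals $e_k=y-f(A_k,X)$ satisfy*
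$$\sum_k\|e_k\|\le Cd^\kappa,\qquad \eta\sum_ke_k=\mathbf c_r+\hat O(d^{-\chi}).$$
*Also $\|\Delta_r\|_F\le Cd^\kappa$, and (2) holds with error $\hat O(d^{-\chi})$.*

*Proof.* By induction on $r$, we have $\|Q_r\|_F\le CRd^\kappa$. So the round starts well inside the ball of (R3). While consecutive iterates lie in that ball, Lemma B.2 and (15) give
$$f(A_{k+1},\cdot)-f(A_k,\cdot)=\eta\,\Theta_r(\cdot,X)e_k+O(d^{-\chi}\|e_k\|).\tag{16}$$
Since $cI\preceq\Theta_r\preceq\Theta_\infty\preceq n(L+1)I$, we get $\|e_{k+1}\|\le(1-c)\|e_k\|$.

Step $k$ has Frobenius length at most $C\|e_k\|$, and $\|e_0\|\le Cd^\kappa$. The total length is thus $O(d^\kappa)$, so by induction on $k$ the iterates never leave the ball. Sum (16) over $k$, first on $X$ and then at $x$. ∎

### B.4 The Next Mask

Assume that all rounds before $r$ are regular and tame. The masks are nested, so only the entries of $Q_r$ on the support of $m_{r-1}$ affect the algorithm. We may therefore form $Q=Q_r$ from the unmasked updates $\eta\sum_{k,a}e_{k,a}G(A_k,x_a)$ of the earlier rounds. Put
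$$\bar Q=\lambda\sum_{s<r}\omega^{r-1-s}\sum_a\mathbf c_{s,a}\bar G_s(x_a).$$
Lemmas B.2 and B.3 give $\|Q\|_F\le CRd^\kappa$ and $\|Q-\bar Q\|_F=\hat O(d^{-\chi})$.

Fix a layer $h\ge2$, drop its index, and write $\Xi=\Lambda^{3h-2}$, so that $\delta=\Lambda\Xi/\sqrt N$. Every iterate has $\|g^{(h-1)}\|_\infty\le C\Lambda^{3h-3}/\sqrt d$ and $\|b^{(h)}\|\le C$. Hence there is a nonnegative vector $u$ with
$$|Q_{ij}|\le\Xi u_i/\sqrt d,\qquad \|u\|\le1.\tag{17}$$
Expanding $bg^\top-\bar b\bar g^\top=(b-\bar b)g^\top+\bar b(g-\bar g)^\top$ gives, in the same way, nonnegative vectors $u',u''$ with
$$|Q_{ij}-\bar Q_{ij}|\le\frac{u_i'}{\sqrt d}+\frac{u_j''}{\sqrt{d_h}},\qquad \|u'\|=\hat O(d^{-\chi}),\quad\|u''\|=\hat O(d^{-1/2}).\tag{18}$$
The error in the coefficients $\mathbf c_s$ is included in $u'$.

**Lemma B.4.** *Round $r$ is regular.*

*Proof.* *The threshold.* Let $r\ge1$, and let $\hat t$ be the $\lceil\alpha_rN\rceil$-th largest value of $|W+Q|$ in the whole layer. By (13) and (17), for any level $t$, at most $C\ell^2\Xi\sqrt N$ entries satisfy $\big||W_{ij}|-t\big|\le|Q_{ij}|$. By Hoeffding, w.o.p. the numbers of entries with $|W|>t_r\pm\delta/2$ are within $\ell\sqrt N$ of their means. Those means differ from $\alpha_rN$ by at least $cN\delta=c\Lambda\Xi\sqrt N$. Therefore
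$$|\hat t-t_r|\le\delta/2.$$

Both $\delta$ and $\max_{ij}|Q_{ij}|$ are $\hat O(d^{-1/2})$. So every entry with $|W+Q|\ge\hat t$ has $|W|>t_{r-1}+d^{-1/4}$, and is a survivor by (R1) for round $r-1$. It follows that
$$\mathbb 1\{|W+Q|>\hat t\}\le m_r\le\mathbb 1\{|W+Q|\ge\hat t\},\tag{19}$$
which proves (R1).

*The support.* Both $m_r-\bar m_r$ and $E=W\odot m_r-\bar A_r$ vanish outside
$$F=\{(i,j):I_{ij}=1\}\cup\big\{(i,j):\big||W_{ij}|-t_r\big|\le\delta+\Xi u_i/\sqrt d\big\}.$$
For $r=0$, (R1) is trivial, and we take $F$ to be the first set and $u=0$. By (13), row $i$ contains $k_i\le C\ell^2(Rd\delta+\Xi\sqrt d\,u_i)$ elements of $F$. Thus
$$\Big(\sum_ik_i^2\Big)^{1/2}\le C\ell^2R\Lambda^{3h-1}\sqrt d.\tag{20}$$
Cauchy–Schwarz gives (R2). Since $|E_{ij}|\le2\ell$, we also get $\|E\bar g_r^{(h-1)}\|\le C\ell^4R\Lambda^{3h-1}\le\Lambda^{3h}/2$.

*The operator norm.* In the output layer, $\|E\|\le2\ell\sqrt{|F|}=\hat O(d^{1/4})$. In a $d\times d$ layer, at most $\sqrt d$ rows have $u_i>d^{-1/4}$. By (20) they contain $\hat O(d^{3/4})$ elements of $F$, so they contribute $\hat O(d^{3/8})$ to $\|E\|$.

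In the remaining rows, the weights indexed by $F$ lie in $O(R)$ common intervals of length $\hat O(d^{-3/4})$. By (13), this part of $E$ has absolute row and column sums $\hat O(d^{1/4})$, and hence norm $\hat O(d^{1/4})$. Altogether $\|E\|\le d^{2/5}/2$. Both requirements of closeness now hold with a factor of two to spare, which gives (R3). ∎

These bounds apply to every matrix supported on $F$ with entries at most $2\ell$. In particular, the weights of $z_r$ are $r$-close.

**Lemma B.5.** *On one event of overwhelming probability, for every such $r$, every $h\ge2$ and every input in $\mathcal X$,*
$$\bar b_r^{(h)\top}E\,\bar g_r^{(h-1)}=(v_r-\alpha_r)\,\bar b_r^{(h)\top}\bar Q\,\bar g_r^{(h-1)}+\hat O(d^{-\chi/4}).$$
*If $E$ is replaced by $W\odot\mathbb 1\{|W|>t_r\}-\bar A_r$, the left side is $O(d^{-1/5})$.*

*Proof.* Put $\epsilon=d^{-\chi/4}$. Condition on $W^\circ$ and $W^{(1)}$, on the event of Lemma B.1. This fixes all barred features and leaves the pairs $(I_{ij},W'_{ij})$ independent.

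*A finite family of masks.* Consider all pairs $(q,t')$ with
$$q=\sum_{s<r}\sum_ac'_{s,a}\bar G_s^{(h)}(x_a),\qquad c'_{s,a}\in d^{-2}\mathbb Z\cap[-d^\kappa,d^\kappa],\qquad t'-t_r\in d^{-2}\mathbb Z\cap[-\delta/2,\delta/2].$$
For $r=0$, take only $(0,0)$. There are at most $e^{CR\ell}$ pairs, and $|q_{ij}|\le\Lambda/\sqrt N\le\delta/4$. For each pair, define
$$E'=W\odot\mathbb 1\{|W+q|>t'\}-\bar A_r .$$
Its entries are conditionally independent, are at most $2\ell$ in absolute value, and vanish when $I_{ij}=0$.

Outside $\mathcal W_h$ we have $\mathbb 1\{|Z+q_{ij}|>t'\}=\mathbb 1\{|Z|>t_r\}$. By symmetry, that region contributes nothing to the expectation in (3). Hence
$$\mathbb EE'_{ij}=\phi(t'-q_{ij})-\phi(t'+q_{ij})-\mu_h\bar A_{r,ij}=(v_r-\alpha_r)q_{ij}+O(\delta|q_{ij}|)-\mu_h\bar A_{r,ij}.$$
By homogeneity of ReLU, $\bar b^\top\bar A_r\bar g$ is the reference output, which is at most $\ell$ in absolute value. So the last two terms contribute $\hat O(d^{-1/2})$ to $\mathbb E[\bar b^\top E'\bar g]$.

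The summands $\bar b_iE'_{ij}\bar g_j$ are $O(\ell^3/\sqrt N)$, and their total variance is $O(\ell^6\mu_h)$. By Bernstein, except with probability $\exp(-d^{1/20})$,
$$\bar b^\top E'\bar g=(v_r-\alpha_r)\,\bar b^\top q\,\bar g+O(d^{-1/5}).\tag{21}$$

For $r\ge1$, the event $\big||W_{ij}+q_{ij}|-t'\big|\le4\epsilon/\sqrt N$ forces $I_{ij}=1$. Its conditional probability is therefore $O(\epsilon/\sqrt N)$. By Chernoff, with the same failure probability,
$$\#\big\{(i,j):\big||W_{ij}+q_{ij}|-t'\big|\le4\epsilon/\sqrt N\big\}\le C\epsilon\sqrt N.\tag{22}$$
A union bound makes (21) and (22) simultaneous over all pairs, rounds, layers and inputs. The pair $(0,t_r)$ gives the second claim of the lemma, and also the first claim when $r=0$.

*The actual mask.* Let $r\ge1$. Round the coefficients of $\bar Q$, and the number $\hat t-t_r$, toward zero. This gives a pair in the family with $|q_{ij}-\bar Q_{ij}|\le\epsilon/\sqrt N$ and $|t'-\hat t|\le\epsilon/\sqrt N$. Call row $i$ *bad* if $u'_i>\epsilon/\sqrt{d_h}$, and column $j$ *bad* if $u_j''>\epsilon/\sqrt d$.

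- By (18), there are at most $d_h\,\hat O(d^{-3\chi/2})$ bad rows. By (20) and Cauchy–Schwarz, they contain at most $\epsilon\sqrt N$ elements of $F$.
- By (18), there are $\hat O(\epsilon^{-2})$ bad columns. The weights indexed by $F$ lie in $O(R)$ intervals of length $\hat O(d^{-1/2})$, so by (13) each column contains $\hat O(\sqrt{d_h})$ elements of $F$. The total is again at most $\epsilon\sqrt N$.

At every other entry, $|Q_{ij}-q_{ij}|+|\hat t-t'|\le4\epsilon/\sqrt N$. By (19), $E$ and $E'$ can then differ only at an entry counted in (22). Both matrices vanish outside $F$, so they differ in $O(\epsilon\sqrt N)$ entries in all. Each such entry changes the bilinear form by $O(\ell^3/\sqrt N)$. Finally, $|\bar b^\top(q-\bar Q)\bar g|\le C\epsilon$. Combining these estimates with (21) proves the lemma. ∎

### B.5 Proof of the Main Bound

*Proof of Theorem 3.5.* Work on the intersection of the events above, which holds w.o.p. Suppose all rounds before $r$ are tame. By induction, using Lemmas B.3 and B.4, rounds $0,\dots,r$ are regular.

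Apply (14) to $A=W\odot m_r$ and $A'=\bar A_r$. By closeness, replacing $\tilde b$ with $\bar b_r$ costs $\hat O(d^{-1/10})$. Lemmas B.5 and B.1(d) then give
$$f(W\odot m_r,\cdot)=f(\bar A_r,\cdot)+\lambda\sum_{s<r}\omega^{r-1-s}B_{r,s}(\cdot,X)\mathbf c_s+\hat O(d^{-\chi/4}).$$
The same argument with the second claim of Lemma B.5 gives $z_r=f(\bar A_r,\cdot)+\hat O(d^{-1/10})$.

Adding $\beta Q\odot m_r$ keeps the weights in the ball of (R3). By (14), (15) and $\|Q-\bar Q\|_F=\hat O(d^{-\chi})$, it changes the output by
$$\beta\lambda\sum_{s<r}\omega^{r-1-s}T_{r,s}(\cdot,X)\mathbf c_s+\hat O(d^{-\chi}).$$
Together these estimates give (1), and Lemma B.3 gives (2), both with error $\hat O(d^{-\chi/4})$. Choose $\kappa=\kappa(L)$ small enough that this error is $O(d^{-10\kappa})$. ∎
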